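# MAXIMAL MONOTONE VECTOR MAPS AND THEIR DOMAINS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $R^m$ be ordered by a closed pointed convex cone $C$ with nonempty interior. We ask which sets are domains of maximal monotone maps from $R^n$ to $L(R^n,R^m)$. In the scalar case such a domain is nearly convex, by Minty's theorem. We prove that if $C$ is not polyhedral, then every nonempty closed subset of $R^n$ is a domain. This applies to the Löwner order on symmetric matrices of order at least two. For every cone that is not simplicial, we obtain all nonempty finite sets, all nonempty closed sets when $n=1$, and all nonempty compact sets up to an excess of arbitrarily small measure. In particular, Minty's theorem holds exactly for simplicial cones.

*Mathematics Subject Classification.* 47H05, 47H04, 49J52, 52A20.

*Key words and phrases.* Maximal monotone map, convex vector function, subdifferential, ordering cone, nearly convex set.

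## 1. INTRODUCTION

Luc, Tan and Tinh [1, Theorem 5.2] proved two properties of the subdifferential of a convex vector function on an open convex set: it is maximal monotone with respect to the ordering cone, and none of its values is empty. For scalar maps these properties are closely linked. By Minty's theorem [2], a maximal monotone map has nonempty values throughout the relative interior of the convex hull of its domain. It is natural to ask what maximality says about the domain in the vector case.

Monotone maps whose values are linear operators were also studied in [3] and [4], and subdifferentials for the Löwner order in [5]. The construction of scalar maximal monotone maps with a prescribed nearly convex domain is considered in [6]. We know of no earlier study of the possible domains for orders that are not lattice orders.

Our main result says that, when the cone is not polyhedral, the domain can be any nonempty closed set. It may be a sphere, a Cantor set or the complement of an open ball, and on its interior the map can be made to agree with the subdifferential of a convex vector function. For the same cones, a nonempty set with open convex hull is a domain if and only if it is closed in that hull. For polyhedral cones that are not simplicial we obtain a complete answer in one variable and partial answers in several.

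Producing a single gap on the line is easy, since the Riesz interpolation property fails (Example 3.2). The difficulty is to exclude every point outside a given set while keeping every point of it. We overcome it by showing that infinitely many scalar monotone maps, all close to one subdifferential but in conflict with one another, can be placed inside the scalarizations of one monotone vector map.

Section 2 fixes the notation and quotes two known results. Section 3 gives a condition that every domain satisfies. The main theorem is proved in Section 4, and Section 5 treats arbitrary nonsimplicial cones.

## 2. PRELIMINARIES

In the whole paper $C\subseteq R^m$ is a closed pointed convex cone with nonempty interior, $C'$ is the cone of linear functionals that are nonnegative on $C$, and $a\succeq b$ means $a-b\in C$. We call $C$ *simplicial* if it is generated by linearly independent vectors. We identify $L(R^n,R)$ with $R^n$, so that $\xi A\in R^n$ for $\xi\in C'$ and $A\in L(R^n,R^m)$. For $c\in R^m$ and $w\in R^n$, the operator $v\mapsto\langle w,v\rangle c$ is written $c\otimes w$.

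Set-valued maps are identified with their graphs. A pair $(x,A)$ is *related* to a set $F\subseteq R^n\times L(R^n,R^m)$ if

$$(A-B)(x-y)\succeq 0\quad\text{for all }(y,B)\in F.$$

The map $F$ is *monotone* if all its members are related to it. Its domain is $\operatorname{dom}F=\{x:F(x)\neq\emptyset\}$. A monotone map with domain in $D$ is *maximal on $D$* if it contains every related pair $(x,A)$ with $x\in D$. By Zorn's lemma, each monotone map has a monotone extension that is maximal on $R^n$. For subsets of $R^n\times R^n$ these terms refer to the case $m=1$, $C=R_+$.

Convexity of a function $f:D\to R^m$ is understood with respect to $\succeq$. As in [1], $\partial f(x)$ consists of the operators $A$ such that $f(y)-f(x)\succeq A(y-x)$ for all $y\in D$.

**Lemma 2.1** ([2]; [7, Theorem 12.41 and Corollary 12.38]). *A scalar maximal monotone map $M$ on a Euclidean space has a nonempty value and is locally bounded at every interior point of $\operatorname{co}\operatorname{dom}M$.*

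**Lemma 2.2** ([1, Theorem 5.2 and Lemma 5.5]). *Let $f$ be a convex vector function on an open convex set $D$. Then $\partial f$ has nonempty values on $D$, and its restriction to any open convex set $U\subseteq D$ is maximal monotone on $U$.*

## 3. A NECESSARY CONDITION

Scalarization gives the following part of Minty's theorem.

**Theorem 3.1.** *Let $F$ be maximal monotone on a nonempty open convex set $D\subseteq R^n$. Put $S=\operatorname{dom}F$ and $\Omega=\operatorname{ri}\operatorname{co}S$. Then $S\cap\Omega$ is closed in $\Omega$. If $C$ is simplicial, then $\Omega\subseteq S$.*

*Proof.* After a translation, $0\in S$. Let $H$ be the span of $S$ and $\pi$ the orthogonal projection onto $H$. Choose linearly independent $\xi_1,\dots,\xi_m\in C'$. Each set $\{(y,\xi_jB\pi):(y,B)\in F\}$ is monotone, so it has a maximal monotone extension $M_j\subseteq H\times H$. Lemma 2.1 applies to $M_j$ at every point of $\Omega$.

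Let $(y_i,B_i)\in F$ and $y_i\to x\in\Omega$. By local boundedness, the sequence $(B_i\pi)$ has a cluster point $A$. Each pair $(y_i,B_i\pi)$ is related to $F$, and hence so is $(x,A)$. Thus $x\in S$.

If $C$ is simplicial, choose the $\xi_j$ so that $C=\{c:\xi_j(c)\ge0\text{ for all }j\}$. For $x\in\Omega$ there is an operator $A$ with $\xi_jA\in M_j(x)$ for every $j$. Then $(x,A)$ is related to $F$, and $x\in S$. $\square$

The second assertion can fail for other cones.

*Example 3.2.* Let $C=\{(u,v,t):|u|\le t,\ |v|\le t\}$, the cone for which the sum rule is disproved in [1]. Take $n=1$ and

$$F(0)=\{(\pm1,0,0)\},\qquad F(1)=\{(0,\pm1,1)\}.$$

This map is monotone. A value $(u,v,t)$ at a point of $(0,1)$ would have to lie above $F(0)$, which gives $t\ge1$, and below $F(1)$, which gives $t\le0$. Hence every monotone extension of $F$ has empty values on $(0,1)$.

## 4. NONPOLYHEDRAL CONES

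From now on $D\subseteq R^n$ is an open convex set, possibly $R^n$, and $S$ is a nonempty subset of $D$ that is closed in $D$.

**Theorem 4.1.** *Assume that $C$ is not polyhedral. Then there is a map $F$, maximal monotone on $R^n$, such that*

$$\operatorname{dom}F=S.$$

*Moreover, there is a convex function $f:D\to R^m$ such that $\partial f(y)\subseteq F(y)$ for all $y\in S$, with equality for $y\in\operatorname{int}S$.*

The proof uses five lemmas, of which only the first depends on the type of the cone.

A *separated family* consists of a vector $e\in\operatorname{int}C$ and triples $(a_k,\xi_k,\theta_k)\in R^m\times C'\times(0,1]$, $k\in I$, such that

$$(1)\qquad 0\preceq a_k\preceq e,\qquad \xi_k(e)=1,\qquad \xi_k(a_k)=0,$$

$$(2)\qquad a_k+a_l\succeq(\theta_k+\theta_l)e\quad\text{whenever }k\ne l.$$

The next lemma is close to the characterizations of polyhedra by Klee [8] and by Banakh and Hetman [9].

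**Lemma 4.2.** *If $C$ is not polyhedral, there is a countably infinite separated family. If $C$ is not simplicial, there is a separated family with $m+1$ members.*

*Proof.* Let $Q$ be a compact convex base of $C$, and choose $e\in\operatorname{int}C$ above all points of $Q$.

Suppose that $C$ is not polyhedral. Then $Q$ has infinitely many extreme points, and they accumulate at some point $a$ of its relative boundary. We claim that arbitrarily near $a$ there are relative boundary points $b$ of $Q$ with $a+b\in\operatorname{int}C$.

Suppose there are none at distance less than $r$ from $a$. For $p\in\operatorname{ri}Q$, the ray from $a$ through $p$ leaves $Q$ at a point $b$ with $(a+b)/2\in\operatorname{ri}Q$. Hence $\|b-a\|\ge r$, and

$$a+r\,\frac{p-a}{\|p-a\|}\in Q.$$

By continuity this holds for all $p\in Q\setminus\{a\}$. Then no point $p\in Q$ with $0<\|p-a\|<r$ is extreme, a contradiction.

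By the claim we can choose inductively relative boundary points $a_k\to a$ such that $a_k+a\in\operatorname{int}C$ and $a_k+a_l\in\operatorname{int}C$ for $l<k$. For fixed $k$, the set $\{a_k+a_l:l\neq k\}\cup\{a_k+a\}$ is a compact subset of $\operatorname{int}C$. So there is $\theta_k\in(0,1]$ with $a_k+a_l\succeq2\theta_ke$ for all $l\ne k$. Averaging the inequalities for $k$ and $l$ gives (2). For $\xi_k$ take a functional supporting $C$ at $a_k$, normalized at $e$.

If $C$ is polyhedral and not simplicial, it has at least $m+1$ facets. Choose $a_1,\dots,a_{m+1}\in Q$ in the relative interiors of different facets. The sum of any two of them lies in $\operatorname{int}C$, and we choose $\theta_k$ and $\xi_k$ as before. $\square$

Next we lift $S$ to the graph of a strongly convex function, as in the usual construction of Delaunay subdivisions. Put

$$\varphi_0(x)=2\|x\|^2+\frac1{\operatorname{dist}(x,R^n\setminus D)},\qquad x\in D,$$

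omitting the last term if $D=R^n$. That term is convex, because the distance is positive and concave on $D$. For a function $\varphi$ on $D$ and $w\in R^n$, write $\varphi_w=\varphi-\langle w,\cdot\rangle$.

The following lemma is an elementary form of a genericity principle of Bernard and Contreras [10].

**Lemma 4.3.** *There is a bounded $C^2$ function $\psi$ such that $\varphi=\varphi_0+\psi$ has the following properties: $\varphi-\|\cdot\|^2$ is convex, and for every $w\in R^n$ the function $\varphi_w$ has at most $n+1$ minimizers on $S$.*

*Proof.* Let $E$ be the Banach space of $C^2$ functions on $R^n$ that are bounded together with their first and second derivatives. The convexity assertion holds for all $\psi$ near $0$ in $E$.

Fix a positive integer $N$ and pairwise disjoint closed balls $V_0,\dots,V_{n+1}\subseteq D$ that meet $S$ and have rational centers and radii. Put

$$\mu_i(\psi,w)=\min_{S\cap V_i}(\varphi_0+\psi)_w.$$

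These functions are Lipschitz on $E\times R^n$. Hence the set $E_0$ of those $\psi$ for which $\mu_0(\psi,w)=\dots=\mu_{n+1}(\psi,w)$ for some $\|w\|\le N$ is closed.

Choose $\chi_i\in E$ equal to $1$ on $V_i$ and to $0$ on the other balls. If $\psi+\sum_{i=1}^{n+1}t_i\chi_i\in E_0$, then for some $w$ we have

$$t_i=\mu_0(\psi,w)-\mu_i(\psi,w),\qquad i=1,\dots,n+1.$$

For fixed $\psi$, these vectors $t$ lie in a Lipschitz image of $R^n$, which is a null set in $R^{n+1}$. Therefore $E_0$ has empty interior.

There are countably many sets $E_0$. By Baire's theorem, there are functions $\psi$ arbitrarily near $0$ that lie in none of them. For such a $\psi$ no $\varphi_w$ has $n+2$ minimizers on $S$, since they could be enclosed in balls as above. $\square$

Fix this $\varphi$. Denote by $P(w)$ the set of minimizers of $\varphi_w$ on $S$. By the growth of $\varphi_0$, these sets are nonempty and stay in a compact subset of $S$ while $w$ stays bounded. In particular, $P$ has a closed graph. For $y\in S$, $x\in R^n$ and $\theta\ge0$, put

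$$u_w(y)=\varphi_w(y)-\min_S\varphi_w,\qquad g(x)=\sup_w\Big(\langle w,x\rangle+\min_S\varphi_w\Big),$$

$$\Gamma(\theta)=\big\{(y,w)\in S\times R^n:\ \varphi_w(y)\le\varphi_w(y')+\theta\|y-y'\|^2\text{ for all }y'\in S\big\}.$$

The identity

$$(3)\qquad \langle w-w',y-y'\rangle=[\varphi_w(y')-\varphi_w(y)]+[\varphi_{w'}(y)-\varphi_{w'}(y')]$$

shows that $\Gamma(0)=\{(y,w):y\in P(w)\}$ is monotone. Let $Z(x)$ be the set of all $w$ such that $(x,w)$ is related to $\Gamma(0)$. This set is convex.

**Lemma 4.4.** *If $w\in Z(x)$, then $x\in\operatorname{co}P(w)$, $w\in\partial g(x)$, and*

$$(4)\qquad u_w(y)=\varphi(y)-\langle w,y-x\rangle-g(x)\quad\text{for all }y\in S.$$

*Proof.* For $v\in R^n$ and $t>0$ choose $y_t\in P(w+tv)$. Then $\langle v,y_t-x\rangle\ge0$. Letting $t\to0$, we find $y\in P(w)$ with $\langle v,y\rangle\ge\langle v,x\rangle$. As $v$ is arbitrary and $P(w)$ is compact, $x$ is a convex combination $\sum\lambda_iy_i$ of points of $P(w)$.

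For every $w'$ it follows that

$$\langle w',x\rangle+\min_S\varphi_{w'}\le\sum\lambda_i\varphi(y_i)=\langle w,x\rangle+\min_S\varphi_w.$$

Thus the supremum defining $g(x)$ is attained at $w$, which gives the other two assertions. $\square$

The next lemma is the main step. The scalar maps $\Gamma_k$ in it need not be related to one another.

**Lemma 4.5.** *Let a separated family with index set $I$ be given, and put $f=\varphi e$. Let $J\subseteq I$ be a nonempty finite set such that the $\xi_j$, $j\in J$, span all the $\xi_k$. For each $k\in I\setminus J$ let $\Gamma_k$ be a monotone subset of $\Gamma(\theta_k)$.*

*Then there is a map $F$, maximal monotone on $R^n$, with the following properties.*

i) *$\partial f(y)\subseteq F(y)$ for all $y\in S$. In particular, $S\subseteq\operatorname{dom}F$.*

ii) *For each $x\in\operatorname{dom}F$ there is $z\in Z(x)$ such that, for each $k\in I\setminus J$, some $\zeta\in R^n$ and $\kappa\ge0$ satisfy*

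$$(5)\qquad \langle w-\zeta,y-x\rangle\ge0\quad\text{for all }(y,w)\in\Gamma_k,$$

$$(6)\qquad |\langle\zeta-z,y-x\rangle|\le\kappa\,u_z(y)\quad\text{for all }y\in S.$$

*Proof.* Put $\Gamma_j=\Gamma(0)$ for $j\in J$, and $c_k=e-a_k$ for $k\in I$, so that $0\preceq c_k\preceq e$. Choose $q(y)\in\partial\varphi(y)$ for each $y\in S$, and define

$$G_k=\{(y,\ a_k\otimes q(y)+c_k\otimes w):(y,w)\in\Gamma_k\}.$$

Let $G$ be the union of all the $G_k$ and the restriction of $\partial f$ to $S$. We show that $G$ is monotone.

Let $(y,B),(y',B')\in G$ and $d=\|y-y'\|$. Since $\varphi-\|\cdot\|^2$ is convex, every $q\in\partial\varphi(y)$ satisfies

$$\langle q,y'-y\rangle\le\varphi(y')-\varphi(y)-d^2.$$

If $B\in\partial f(y)$, we apply this to $q=\xi B$ for all $\xi\in C'$ with $\xi(e)=1$, and obtain

$$(7)\qquad B(y'-y)\preceq f(y')-f(y)-d^2e.$$

If $(y,B)$ comes from $(y,w)\in\Gamma_k$, we apply it to $q(y)$, and obtain

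$$(8)\qquad B(y'-y)\preceq f(y')-f(y)-d^2a_k+sc_k,$$

where $s=\varphi_w(y)-\varphi_w(y')\le\theta_kd^2$. Note that $sc_k\preceq\theta_kd^2e$.

Suppose that $(y,B)$ comes from $(y,w)\in\Gamma_k$ and $(y',B')$ from $(y',w')\in\Gamma_l$. Put $s'=\varphi_{w'}(y')-\varphi_{w'}(y)$. Adding (8) and its counterpart for $B'$ gives

$$(B-B')(y-y')\succeq d^2(a_k+a_l)-sc_k-s'c_l.$$

For $k\ne l$ the right-hand side belongs to $C$ by (2). For $k=l$ it belongs to $C$ because $s+s'\le0$, by (3) and the monotonicity of $\Gamma_k$.

If $(y,B)\in G_k$ and $B'\in\partial f(y')$, then (7) and (8) give

$$(B-B')(y-y')\succeq(1-\theta_k)d^2e\succeq0.$$

Finally, $\partial f$ is itself monotone. Hence $G$ is monotone. Let $F$ be any monotone extension of $G$ that is maximal on $R^n$. It satisfies i).

Let $(x,A)\in F$. By (1), $\xi_k$ sends $a_k\otimes q(y)+c_k\otimes w$ to $w$. Therefore $(x,\xi_kA)$ is related to $\Gamma_k$ for every $k\in I$. In particular, $\xi_jA\in Z(x)$ for $j\in J$. Let $z\in Z(x)$ be the arithmetic mean of these vectors.

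For $k\notin J$ put $\zeta=\xi_kA$. Then (5) holds. Write $\xi_k=\sum_{j\in J}\alpha_j\xi_j$. Evaluation at $e$ gives $\sum\alpha_j=1$. Hence, for small $t>0$, both vectors $z\pm t(\zeta-z)$ are convex combinations of the $\xi_jA$, and so belong to $Z(x)$. By (4),

$$0\le u_{z\pm t(\zeta-z)}(y)=u_z(y)\mp t\langle\zeta-z,y-x\rangle.$$

This is (6) with $\kappa=1/t$. $\square$

We shall build the sets $\Gamma_k$ from local minimizers. For a closed ball $V\subseteq D$, let $P_V(w)$ be the set of minimizers of $\varphi_w$ on $S\cap V$.

**Lemma 4.6.** *Let $y_0\in P(z)$, and let $V\subseteq D$ be a closed ball containing $\bar B(y_0,r)$, where $r>0$.*

i) *If $\|w-z\|\le\theta r/4$, $y\in P_V(w)$ and $\|y-y_0\|\le r/2$, then $(y,w)\in\Gamma(\theta)$.*

ii) *Assume that $P(z)\cap V=\{y_0\}$. Then the points of $P_V(w)$ tend to $y_0$ as $w\to z$. If moreover $x,\zeta,\kappa$ satisfy (6), and $\langle w-\zeta,y-x\rangle\ge0$ for all $w$ near $z$ and all $y\in P_V(w)$, then $x=y_0$.*

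*Proof.* i) For $y'\in S\cap V$ the required inequality is clear. For $y'\in S\setminus V$ we have $\|y'-y\|\ge\frac12\|y'-y_0\|\ge r/2$. Therefore

$$\varphi_w(y)-\varphi_w(y')\le\varphi_w(y_0)-\varphi_w(y')\le\|w-z\|\,\|y'-y_0\|\le\theta\|y'-y\|^2.$$

ii) The first assertion follows from the compactness of $S\cap V$ and the equality $P_V(z)=\{y_0\}$. For the second, put $v=x-y_0$ and choose $y_t\in P_V(z+tv)$ for $t>0$. Comparing $y_t$ with $y_0$, we get

$$0\le u_z(y_t)\le t\langle v,y_t-y_0\rangle=o(t)\quad\text{as }t\to0.$$

For small $t$, the hypotheses now give

$$0\le\langle z+tv-\zeta,\,y_t-x\rangle\le t\langle v,y_t-x\rangle+\kappa u_z(y_t)=-t\|v\|^2+o(t).$$

Hence $v=0$. $\square$

*Proof of Theorem 4.1.* Take a countably infinite separated family from Lemma 4.2, and a finite set $J$ as in Lemma 4.5. Enumerate the closed balls in $D$ with rational centers and radii as $V_k$, $k\in I\setminus J$, and put

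$$\Gamma_k=\{(y,w)\in\Gamma(\theta_k):y\in P_{V_k}(w)\}.$$

These sets are monotone by (3). Let $F$ and $f$ be given by Lemma 4.5. Then $\partial f\subseteq F$ on $S$, and $S\subseteq\operatorname{dom}F$.

Let $x\in\operatorname{dom}F$, and let $z$ be as in Lemma 4.5 ii). Pick $y_0\in P(z)$. Since $P(z)$ is finite, there is $k$ such that $y_0\in\operatorname{int}V_k$ and $P(z)\cap V_k=\{y_0\}$. By Lemma 4.6, $\Gamma_k$ contains all pairs $(y,w)$ with $w$ near $z$ and $y\in P_{V_k}(w)$. Hence (5), (6) and Lemma 4.6 ii) give $x=y_0\in S$. Thus $\operatorname{dom}F=S$.

Finally, let $y\in\operatorname{int}S$ and $A\in F(y)$. The pair $(y,A)$ is related to the restriction of $\partial f$ to an open ball around $y$, so $A\in\partial f(y)$ by Lemma 2.2. $\square$

Theorems 3.1 and 4.1, the latter with $D=\operatorname{co}T$, give the following characterization.

**Corollary 4.7.** *Assume that $C$ is not polyhedral, and let $T\subseteq R^n$ be a nonempty set whose convex hull is open. Then $T$ is the domain of a map that is maximal monotone on $R^n$ if and only if $T$ is closed in $\operatorname{co}T$.*

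For an illustration, order the symmetric $2\times2$ matrices by the cone of positive semidefinite matrices, and let $S$ be the complement of the open unit ball of $R^n$. Theorem 4.1 gives a convex matrix function $f$ on $R^n$ and a maximal monotone map that equals $\partial f$ for $\|x\|>1$ and has no values for $\|x\|<1$. The values on the unit sphere prevent every extension into the ball.

## 5. NONSIMPLICIAL CONES

The proof above uses one functional $\xi_k$ for each ball $V_k$. A polyhedral cone has no infinite separated family, since no two of the $a_k$ can lie in the same facet. One set $\Gamma_k$ is nevertheless enough for the following theorem, which covers the cone of Example 3.2.

**Theorem 5.1.** *Assume that $C$ is not simplicial. Let $S$ be nonempty and closed in an open convex set $D\subseteq R^n$.*

i) *If $S$ is finite, or if $n=1$, then $S$ is the domain of a map that is maximal monotone on $R^n$.*

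ii) *If $S$ is bounded, then for every $\varepsilon>0$ there is a map $F$, maximal monotone on $R^n$, such that $S\subseteq\operatorname{dom}F\subseteq\operatorname{co}S$ and $\operatorname{dom}F\setminus S$ has Lebesgue measure less than $\varepsilon$.*

*Proof.* Take a separated family with $m+1$ members. After renumbering, $\xi_{m+1}$ is a linear combination of the other functionals. Put $J=\{1,\dots,m\}$ and $\theta=\theta_{m+1}$. In each case we specify a monotone set $\Gamma_{m+1}\subseteq\Gamma(\theta)$ and take $F$ from Lemma 4.5. Then $S\subseteq\operatorname{dom}F\subseteq\operatorname{co}S$ by Lemmas 4.4 and 4.5. For $x\in\operatorname{dom}F$, the letters $z$ and $\zeta$ denote the vectors in Lemma 4.5 ii).

i) Let $S$ be finite. Choose $b\in R^n$ such that $\langle b,\cdot\rangle$ is injective on $S$ and $\|b\|\le\theta\|y-y'\|$ for all distinct $y,y'\in S$. The set

$$\Gamma_{m+1}=\{(y,w):y\in P(w+b)\}$$

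is monotone and lies in $\Gamma(\theta)$. Let $x\in\operatorname{dom}F$. Condition (5) says that $\zeta+b\in Z(x)$. For $y\in P(z)$, (6) gives $\langle\zeta-z,y-x\rangle=0$, and then (4) gives

$$0\le u_{\zeta+b}(y)=-\langle b,y-x\rangle.$$

So $x$ maximizes $\langle b,\cdot\rangle$ on $\operatorname{co}P(z)$. The only maximizer is a point of $P(z)$, whence $x\in S$.

Now let $n=1$, and put

$$\chi(t)=\int_0^t\min\{1,\operatorname{dist}(s,S)\}\,ds.$$

Then $|\chi(y)-\chi(y')|\le|y-y'|^2$ for $y,y'\in S$. Let $\Gamma_{m+1}$ consist of the pairs $(y,w)$ such that $y$ minimizes $\varphi_w+\theta\chi$ on $S$. This set is monotone and lies in $\Gamma(\theta)$.

Suppose that $x\in\operatorname{dom}F\setminus S$. Since $x\in\operatorname{co}P(z)$, there is $y\in P(z)$ with $y<x$, and (6) gives $\zeta=z$. The first paragraph of the proof of Lemma 4.4 uses only the continuity and growth of $\varphi$, so it also applies to $\varphi+\theta\chi$. Together with (5), it yields a minimizer $y'\ge x$ of $\varphi_z+\theta\chi$ on $S$. However, $\varphi_z(y')\ge\varphi_z(y)$, and $\chi(y')>\chi(y)$ because $x\in D\setminus S$ is at positive distance from $S$. This is a contradiction.

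ii) Let $X$ be the set of points of $\operatorname{co}S$ at which the convex function $g$ is differentiable. Since $g$ is finite on $\operatorname{co}S$, almost every point of $\operatorname{co}S$ belongs to $X$. Let $\nu$ be the image under $\nabla g$ of Lebesgue measure on $X$. It is a finite Borel measure on $R^n$.

Denote by $p(z)$ the lexicographically greatest point of the finite set $P(z)$. As $P$ has a closed graph, there are Borel functions $p_i$ with $P(z)=\{p_1(z),p_2(z),\dots\}$ for all $z$, by the Castaing representation [7, Theorem 14.5]. Thus $p$ is a Borel function, and so is the distance from $p(z)$ to the rest of $P(z)$. By Lusin's theorem, there are $r>0$ and a compact set $K$ such that

a) $\nu(R^n\setminus K)<\varepsilon$, and $p$ is continuous on $K$;

b) for $z\in K$, the ball $V(z)=\bar B(p(z),r)$ lies in $D$ and meets $P(z)$ only at $p(z)$.

For $\delta>0$ put

$$\Gamma_{m+1}=\{(y,w):\ \|w-z\|\le\delta\text{ and }y\in P_{V(z)}(w)\text{ for some }z\in K\}.$$

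Let $\eta(\delta)$ be the supremum of $\|y-p(z)\|$ over all triples $(y,w,z)$ in this definition. Then $\eta(\delta)\to0$ as $\delta\to0$. Indeed, otherwise we could pass to the limit in $\varphi_w(y)\le\varphi_w(p(z))$ and find a second point of $P(z)$ in $V(z)$ for some $z\in K$, against b). Choose $\delta\le\theta r/4$ with $\eta(\delta)\le r/2$. Then $\Gamma_{m+1}\subseteq\Gamma(\theta)$ by Lemma 4.6 i).

We show that $\Gamma_{m+1}$ is monotone if $\delta$ is small enough. Take two triples $(y,w,z)$ and $(y',w',z')$. If $\|p(z)-p(z')\|\le r/2$, then $y'\in V(z)$ and $y\in V(z')$, so $\langle w-w',y-y'\rangle\ge0$ by (3).

It remains to consider the compact set of pairs $(z,z')\in K\times K$ with $\|p(z)-p(z')\|\ge r/2$. On this set

$$\langle z-z',\,p(z)-p(z')\rangle>0.$$

Indeed, by (3) this number is nonnegative, and it vanishes only if both $p(z)$ and $p(z')$ belong to $P(z)\cap P(z')$. In that case they coincide, by the lexicographic choice. By compactness the number has a positive lower bound. Hence $\langle w-w',y-y'\rangle>0$ for all these triples once $\delta$ is small. Fix such a $\delta$.

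Let $x\in X\cap\operatorname{dom}F$ with $\nabla g(x)\in K$. By Lemma 4.4, $z=\nabla g(x)$. Now (5), (6) and Lemma 4.6 ii), applied to $V(z)$, give $x=p(z)\in S$. The set $\operatorname{dom}F$ is measurable, since the graph of $F$ is closed. Therefore the measure of $\operatorname{dom}F\setminus S$ is at most $\nu(R^n\setminus K)<\varepsilon$. $\square$

**Corollary 5.2.** *For each $n\ge1$ the following statements are equivalent.*

i) *$C$ is simplicial.*

ii) *Every maximal monotone map $F$ on $R^n$ satisfies $\operatorname{ri}\operatorname{co}\operatorname{dom}F\subseteq\operatorname{dom}F$.*

iii) *Every maximal monotone map on $R^n$ has a connected domain.*

*Proof.* Theorem 3.1 shows that i) implies ii). A set lying between a convex set and its closure is connected, so ii) implies iii). Theorem 5.1, applied to a set of two points, shows that iii) implies i). $\square$

**Corollary 5.3.** *Let $n=1$ and assume that $C$ is not simplicial. The domains of the maximal monotone maps on $R$ are exactly the nonempty sets that are closed in some open interval.*

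*Proof.* Such sets are domains by Theorem 5.1. Conversely, let $T$ be a domain with more than one point. By Theorem 3.1, its intersection with $(\inf T,\sup T)$ is closed in that interval. Prolong the interval beyond each endpoint that belongs to $T$. Then $T$ is closed in the resulting open interval. $\square$

*Remark 5.4.* We do not know whether the excess set in Theorem 5.1 ii) can always be made empty when $n\ge2$ and $C$ is polyhedral but not simplicial.
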